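# Causal Discovery for Stochastic Processes without Faithfulness or Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependence graph of a stochastic differential equation (SDE) records which coordinates drive which others. Manten et al. (2025a) recover this graph from a conditional independence (CI) oracle, assuming acyclicity and faithfulness and using exponentially many queries in the worst case. We reach their conclusion with $O(d^2)$ queries for $d$ coordinates, which is the optimal order. For nondegenerate noise, explicit conditions on the coefficients replace faithfulness. We then allow cycles. For additive noise, conditioning on finitely many path integrals recovers every edge, again without faithfulness, provided the drifts on cycles are spanned by a finite dictionary, such as polynomials or trigonometric polynomials of bounded degree. For linear SDEs, one time integral suffices. Finally, we prove that no CI oracle, whatever functions of the path it is given, recovers all graphs if feedback drifts or diffusion dependence are unrestricted.

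## 1 Introduction

Constraint-based causal discovery reads a graph off the conditional independencies of a distribution. For stochastic processes, the ordering of time can make the graph itself identifiable, not only its equivalence class. Manten et al. (2025a, Theorem 3.2) prove this for SDEs that are faithful and acyclic apart from loops.

Both assumptions exclude natural systems. Feedback is common in dynamics, and faithfulness can fail for an entire family of diffusion coefficients (Example 4.1). We study how far each assumption can be removed.

**Data generating process.** Fix $s,h>0$, and let $T=s+h$ and $V=\{1,\dots,d\}$. The *SDE model* is

$$dX^k_t=\mu^k_t(X)\,dt+\sigma^k_t(X)\,dW^k_t,\qquad k\in V,\quad t\le T. \tag{1}$$

Here $X^k_t\in\mathbb R^{n_k}$, and all initial values $X_0^k$ and Brownian motions $W^k$ are jointly independent. The coefficients are nonanticipative: at time $t$ they are functionals of $x_{[0,t]}$. Unless stated otherwise, they are Lipschitz in the supremum norm and have linear growth, uniformly in $t$.

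Put $a^k=\sigma^k(\sigma^k)^\top$. The model is *nondegenerate* if its coefficients are jointly continuous in $(t,x)$ and every $a_t^k(x)$ is invertible.

**Induced causal graph.** The *dependence graph* $\mathcal G$ has an edge $i\to j$ if $\mu^j$ or $\sigma^j$ is nonconstant in $x^i$. Loops are allowed throughout, and a *cycle* has length at least two. We write $\mathrm{pa}_j$ for the parents of $j$, and $\mathrm{an}_j$ for its ancestors including $j$. A set is *ancestral* if it contains the parents of its members.

**Limitations and requirements.** All results concern fully observed systems and an exact oracle. We make no finite-sample claims. The cyclic result requires additive noise, restricts the drifts on cycles, and allows finitely many path integrals in the conditioning set.

**Contributions.**

- (a) We strengthen the theorem of Manten et al. (2025a) from exponentially many queries to $(3d^2-d)/2$, within a factor three of optimal. The same algorithm works without faithfulness under explicit conditions that allow diffusion dependence (Theorem 3.3).
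- (b) We give an exact CI criterion for individual edges inside feedback cycles. It recovers the full cyclic graph without faithfulness, using fewer than $2d^2$ queries (Theorem 3.6).
- (c) We show that the restriction on diffusion dependence in (a) and the restriction on feedback drifts in (b) cannot be deleted, even if arbitrary measurable functions of the path may be queried (Theorem 3.8).

## 2 Background and Related Work

**Constraint-based discovery on path space.** Manten et al. (2025a, Appendix A.3) explain the obstacle created by feedback with the graph $1\to2\rightleftarrows3$. The future of node 2 mediates between the past of node 1 and the future of node 3, but conditioning on it opens a collider.

Subsequent work therefore targets equivalence classes. Manten et al. (2025b) introduce E-separation, and Kempf et al. (2026) refine it to W-separation. Neither criterion changes when an edge is added between two nodes of a strongly connected component. Boeken and Mooij (2026) prove a d-separation Markov property for a class of cyclic additive-noise SDEs and apply classical discovery algorithms under faithfulness. The obstacle above persists under d-separation.

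**Local independence and model fitting.** Infinitesimal notions of noncausality (Florens and Fougère, 1996) avoid this obstacle, but they are not CI statements about path segments. Christgau et al. (2023) and Liu et al. (2025) develop tests of local independence, and Mogensen (2024) studies weak forms of faithfulness for it. Wang et al. (2024) prove identifiability from the full law for Markovian SDEs. Our question is what yes/no answers to CI queries determine.

**Ideas we build on.**

- Removing sinks and then pruning parents is a standard design (Verma and Pearl, 1990; Peters et al., 2014). Queries on initial values come from Manten et al. (2025a, Corollary 3.3).
- Lacker et al. (2021) use the factorization of the Girsanov density to obtain CI on path space.
- Conditioning on sufficient statistics is a classical way to remove nuisance parameters (Lehmann and Romano, 2005). Küchler and Sørensen (1997) treat exponential families of diffusions.
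- Differentiation along Cameron–Martin directions is basic Malliavin calculus (Nualart, 2006).
- Boeken et al. (2024) study faithfulness as a topologically typical property, a viewpoint we use for Theorem 3.8.

## 3 Methodology

For $K\subseteq V$, let $X^K$ be the whole path and $X^K_{[0,s]}$ its past. As in Kempf et al. (2026), the past includes the initial value. The future increments are

$$Y^K=(X^K_{s+u}-X^K_s)_{0\le u\le h}.$$

We write $p*y$ for the path with past $p$ and future increments $y$. Let $\mathcal W^k$ be the set of continuous paths starting in the support of $X_0^k$, and put $\mathcal W^K=\prod_{k\in K}\mathcal W^k$.

**Definition 3.1 (Visibility).** An edge $i\to j$ is *visible at time* $r\in\{0,s,T\}$ if

$$(\mu_r^j,a_r^j)(p*y)\ne(\mu_r^j,a_r^j)(p'*y)$$

for some $p*y,\ p'*y\in\mathcal W^V$ whose pasts differ only in coordinate $i$.

Visibility concerns a single equation and places no restriction on cancellations between pathways. It is automatic in the usual Markovian setting. Indeed, suppose the coefficients depend only on the current state and each $\sigma^k$ is symmetric positive definite. Taking $y=0$ shows that every edge is visible at $s$ and $T$. If the initial laws have full support, every edge is also visible at $0$.

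With path dependence, some condition of this kind is needed, since an effect delayed beyond $T$ leaves no trace.

### 3.1 Causal Discovery in the Acyclic SDE Model without Faithfulness

The weakest assumption used by Manten et al. (2025a) is *parent faithfulness*. For each edge $i\to j$ with $i\ne j$, it requires

$$X^i_{[0,s]}\not\perp Y^j\mid X^j_{[0,s]},X^K\qquad\text{for all }K\subseteq V\setminus\{i,j\}. \tag{2}$$

For each loop $j\to j$, their algorithm also needs $X^j_{[0,s]}\not\perp Y^j\mid X^{\mathrm{pa}_j\setminus j}$. We include this in the definition.

One source of unfaithfulness is that quadratic variation can reveal the path of a parent. The next definition isolates the configuration in which this matters.

**Definition 3.2 (Masking).** For $i\ne j$, the edge $i\to j$ is a *diffusion edge* if $\sigma^j$ is nonconstant in $x^i$. An edge $i\to j$ with $i\neq j$ is *masked* if a directed path of diffusion edges leads from $i$ to a node of $\mathrm{pa}_j\setminus\{i,j\}$.

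**Algorithm 1: Acyclic SDEs.**

1. Set $A=V$. While $|A|>1$, find $j\in A$ satisfying both
$$X^j_{[0,s]}\perp Y^{A\setminus j}\mid X^{A\setminus j}_{[0,s]},\qquad X_0^j\perp X^{A\setminus j}. \tag{3}$$
If all other candidates fail, accept the last one untested. Order $j$ after the rest of $A$, and remove it from $A$.
2. For each $j$, let $K$ be its set of predecessors. Visit $i\in K$ from latest to earliest, deleting $i$ from $K$ if $X^i\perp X^j\mid X^{K\setminus i}$. Draw an edge to $j$ from each node of the remaining set $K_j$.
3. Draw the loop $j\to j$ if $X^j_{[0,s]}\not\perp Y^j\mid X^{K_j}$.

**Theorem 3.3.** *Let $\mathcal G$ be acyclic. Algorithm 1 uses at most $(3d^2-d)/2$ queries. It returns $\mathcal G$, including loops, under either of the following conditions.*

*(a) The model is parent faithful.*

*(b) The model is nondegenerate and has no masked edge. Its diffusion edges are visible at $0$, and its other edges are visible at $s$.*

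*Every deterministic algorithm that is correct under (b) needs at least $(d^2+d)/2$ queries in the worst case.*

The proof is in Appendix A.2. Under (b), the noise explores all of path space, so each queried independence forces a coefficient to be constant in one argument.

Case (a) is the setting of Manten et al. (2025a, Theorem 3.2). On a complete acyclic graph, their algorithm tries $2^{d-2}$ conditioning sets for a single edge. Case (b) includes every acyclic model with state-dependent Lipschitz drifts and constant nondegenerate noise, with any independent initial values and no exceptional set of coefficients.

### 3.2 Causal Discovery with Cycles

We now assume *additive noise*: each $\sigma^k$ is constant and each $a^k$ is invertible. We relax the Lipschitz condition so that polynomial drifts are included. A jointly continuous nonanticipative functional $\psi$ is *tame* if, for some $C$,

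$$|\psi_t(x)-\psi_t(x')|\le Ce^{C(\|x\|+\|x'\|)}\|x-x'\|.$$

In this subsection the drifts are tame and the solution does not explode on $[0,T]$.

**Definition 3.4 (Dictionary).** A *feature* is a real, jointly continuous, nonanticipative functional $\phi_u(y)$, $u\le h$, that extends to complex paths. The extension must be entire on every finite-dimensional affine subspace and satisfy $|\phi_u(y)|\le Ce^{C\|y\|}$.

A *dictionary* is a finite list of features $\phi^1,\dots,\phi^m$. It *spans* $\mu^k$ if

$$\mu^k_{s+u}(p*y)=\sum_{\ell=1}^m c^k_\ell(p)\,\phi^\ell_u(y) \tag{4}$$

for some Borel functions $c^k_\ell$ with values in $\mathbb R^{n_k}$.

The functions $c^k_\ell$ of the past are arbitrary and need not be known. Monomials in $y_u$ of degree at most $N$ span all polynomial drifts of that degree. Sines, cosines and exponentials of linear functions of $y_u$ are features. So are products and running time integrals of features, which allows path-dependent drifts.

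**Closing the collider.** Let $A$ be ancestral and $j\in A$. Evaluate the features at $Y^A$, with the other coordinates set to zero, and define the finite vector

$$\Phi_{A,j}=\left(\int_0^h\phi_u^\ell\,dY_u^k,\ \ \int_0^h\phi_u^\ell\phi_u^{\ell'}\,du\ :\ k\in A\setminus j,\ \ \ell,\ell'\le m\right).$$

For monomial features, its entries are linear functions of a truncated signature of the time-augmented path. For $i\in A$, possibly equal to $j$, our query is

$$X^i_{[0,s]}\perp Y^j\ \mid\ X^{A\setminus i}_{[0,s]},\ Y^{A\setminus j},\ \Phi_{A,j}. \tag{5}$$

**Proposition 3.5.** *Fix any dictionary.*

*(i) If $i\to j$ is visible at $T$, then (5) fails. It also fails with any subvector in place of $\Phi_{A,j}$.*

*(ii) If $i\not\to j$ and the dictionary spans $\mu^k$ for every $k\in A$ with $i\to k\leftarrow j$, then (5) holds.*

The proof is in Appendix A.3. The vector $\Phi_{A,j}$ captures all the information that passes through feedback colliders. It contains no integral against $dY^j$, so it barely reacts to a displacement of $Y^j$ just before time $h$. The likelihood term of a true edge does react. Conditioning therefore removes the spurious dependence and retains the direct one.

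**Algorithm 2: Cyclic SDEs.**

1. For $i\ne j$, draw a provisional edge $i\to j$ if $X^i_{[0,s]}\not\perp Y^j\mid X^{V\setminus i}_{[0,s]}$. Let $A_j$ be the ancestors of $j$ in this graph, including $j$.
2. Return the graph $\widehat{\mathcal G}$ whose edges are those $i\to j$, with $i\in A_j$, for which (5) fails with $A=A_j$.

**Theorem 3.6.** *Let $\mathcal G$ be any directed graph, and suppose that its edges are visible at $s$ and $T$. Algorithm 2 uses fewer than $2d^2$ queries.*

*(a) If the dictionary spans the drift of every node on a cycle, then $\widehat{\mathcal G}=\mathcal G$.*

*(b) For any dictionary, $\widehat{\mathcal G}\supseteq\mathcal G$. A false edge $i\to j$ can occur only if $i$ and $j$ have a common child $k\neq j$, in the strongly connected component of $j$, whose drift is not spanned.*

Faithfulness is not assumed, and the window $h$ is arbitrary and fixed. Drifts off the cycles remain nonparametric. By (b), a misspecified dictionary never removes a true edge.

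For linear systems the criterion takes a particularly simple form.

**Corollary 3.7 (Linear SDEs).** *Let $\mu_t^k(x)=\sum_lM_{kl}x_t^l+b^k$, with additive noise. For all $i,j\in V$,*

$$M_{ji}=0\iff X^i_{[0,s]}\perp Y^j\ \Big|\ X^{V\setminus i}_{[0,s]},\ Y^{V\setminus j},\ \int_0^hY^j_u\,du .$$

*Thus $d^2$ nonadaptive queries recover $\mathcal G$, and no deterministic algorithm uses fewer in the worst case.*

Both results are proved in Appendix A.4.

### 3.3 Limits of Conditional Independence Oracles

A suitable statistic overcomes the counterexample of Manten et al. (2025a). One might therefore hope that better statistics remove all remaining restrictions. They do not.

A *CI statement* is any assertion $\mathcal A\perp\mathcal B\mid\mathcal C$ about three sub-$\sigma$-algebras of the Borel $\sigma$-algebra on path space. This covers segments, stopped paths, quadratic variations and entire signatures.

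**Theorem 3.8.** *For every countable family of CI statements about three scalar processes, there are two nondegenerate models with bounded Lipschitz coefficients that agree on every statement, but whose graphs differ exactly in the edge $1\to3$. The pair can be chosen in either of two ways.*

*(a) Both graphs are acyclic. Both models satisfy condition (b) of Theorem 3.3, except that $1\to3$ is masked in the model containing it.*

*(b) Both models have unit additive noise, and all their edges are visible at $s$ and $T$.*

The decision tree of a deterministic adaptive algorithm contains only countably many queries, so the theorem applies to every such algorithm. The proof, in Appendix A.5, uses general nonanticipative drifts. For (b), it shows that a CI statement valid whenever $1\not\to3$ is valid for every drift.

## 4 Examples

**Example 4.1 (A diffusion edge violates faithfulness).** Let $dX^1=dW^1$ and $dX^2=f(X^1)\,dW^2$, with standard normal initial values. Take any positive, Lipschitz, strictly increasing $f$.

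The quadratic variation of $X^2_{[0,s]}$ determines $X^1_{[0,s]}$. Hence $X^1_{[0,s]}\perp Y^2\mid X^2_{[0,s]}$, and Algorithm 1 of Manten et al. (2025a) deletes the true edge. This persists after adding state-dependent Lipschitz drifts $\mu^1(x^1)$ and $\mu^2(x^1,x^2)$. Theorem 3.3(b) covers all these models.

**Example 4.2 (Exact cancellation).** The following calculation is in the spirit of Commenges and Gégout-Petit (2009, Appendix A). Put $\rho=1/\sqrt2$. Let $X_0^1$ be centered normal with variance $\rho$, let $X_0^2=X_0^3=0$, and consider

$$dX^1=dW^1,\qquad dX^k=(X^1-\rho X^2)\,dt+dW^k\quad(k=2,3).$$

The Kalman–Bucy filter $\widehat X^1$ given $(X^2,X^3)$ has constant error variance $\rho$. Consequently, $m=\widehat X^1-\rho X^2$ satisfies

$$dm=\rho\,dX^3-2\rho m\,dt,\qquad m_0=0.$$

Moreover, $X^3-\int m\,dt$ is a Brownian motion in the filtration of $(X^2,X^3)$. Thus $X^2_{[0,s]}\perp Y^3\mid X^3_{[0,s]}$, although $2\to3$. Parent faithfulness fails, but both of our algorithms return the correct graph.

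**Example 4.3 (Feedback).** For a directed ring, the greatest element of the E-separation class is the complete graph. With linear drifts, Corollary 3.7 recovers the ring, its direction and its loops.

Theorem 3.6 also recovers every Kuramoto network with additive noise, whose drifts are

$$\mu^k(x)=\omega_k+\sum_l\theta_{kl}\sin(x^l-x^k).$$

The dictionary consists of $1$, $\sin(y_u^l-y_u^k)$ and $\cos(y_u^l-y_u^k)$.

## 5 Conclusion and Future Work

For broad classes of SDEs, nondegenerate noise does the work usually assigned to faithfulness, and finitely many path integrals resolve feedback exactly. Quadratically many CI queries then recover the dependence graph. Some restriction on the model must remain, whichever CI statements about the path are available.

Open directions include finite-sample tests of (5), state-dependent noise on cycles, and partial observation.

## References

- P. Boeken, P. Forré and J. M. Mooij. Are Bayesian networks typically faithful? arXiv:2410.16004, 2024.
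- P. Boeken and J. M. Mooij. Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140, 2026.
- A. M. Christgau, L. Petersen and N. R. Hansen. Nonparametric conditional local independence testing. *Annals of Statistics*, 2023.
- D. Commenges and A. Gégout-Petit. A general dynamical statistical model with causal interpretation. *JRSS B*, 2009. arXiv:0710.4396.
- J.-P. Florens and D. Fougère. Noncausality in continuous time. *Econometrica*, 1996.
- S. Kempf, N. Kilbertus and G. Manten. Markov-equivalent conditional independence graphs on path spaces. arXiv:2611.20877, 2026.
- U. Küchler and M. Sørensen. *Exponential Families of Stochastic Processes*. Springer, 1997.
- D. Lacker, K. Ramanan and R. Wu. Locally interacting diffusions as Markov random fields on path space. *Stochastic Processes and their Applications*, 2021.
- E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, 2005.
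- M. Liu, X. Sun and Y. Wang. Conditional local independence testing for Itô processes with applications to dynamic causal discovery. arXiv:2506.07844, 2025.
- G. Manten, C. Casolo, E. Ferrucci, S. W. Mogensen, C. Salvi and N. Kilbertus. Signature kernel conditional independence tests in causal discovery for stochastic processes. *ICLR*, 2025a. arXiv:2402.18477.
- G. Manten, C. Casolo, S. W. Mogensen and N. Kilbertus. An asymmetric independence model for causal discovery on path spaces. *CLeaR*, 2025b. arXiv:2503.09859.
- S. W. Mogensen. Faithful graphical representations of local independence. *CLeaR*, 2024. arXiv:2310.13796.
- D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.
- J. Peters, J. M. Mooij, D. Janzing and B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- L. C. G. Rogers and D. Williams. *Diffusions, Markov Processes and Martingales*, Volume 2. Cambridge University Press, 2000.
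- T. Verma and J. Pearl. Causal networks: semantics and expressiveness. *Uncertainty in Artificial Intelligence 4*, 1990.
- B. Wang, J. Jennings and W. Gong. Neural structure learning with stochastic differential equations. *ICLR*, 2024.

## Appendix A: Proofs

Write $P$ for the law of (1), and $Q$ for the law with all drifts set to zero. "Is a function of" means almost sure equality to a measurable function.

### A.1 Consequences of Nondegeneracy

We use two standard consequences of strong existence, pathwise uniqueness and Girsanov's theorem (Rogers and Williams, 2000, Chapters IV–V).

**(F1) Subsystems.** If $D$ is ancestral, then $X^D$ is a function of $(X_0^D,W^D)$. Also, $Y^D$ is a function of $X^D_{[0,s]}$ and the increments of $W^D$ after $s$.

Suppose further that the coefficients are Lipschitz, $j\notin D$, and $\mathrm{pa}_j\subseteq D\cup\{j\}$. Then $(X_0^j,W^j)$ is independent of $X^D$. The conditional law of $X^j$ given $X^D=x$ is the law $\kappa_j(x)$ of equation $j$ with its other arguments frozen at $x$. It depends only on $x^{\mathrm{pa}_j\setminus j}$.

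**(F2) Change of drift.** Two nonexplosive nondegenerate models with tame drifts, the same diffusion and the same initial law have equivalent laws, with the usual Girsanov density.

To see this, put $\theta=\sigma^\top a^{-1}(\mu-\mu')$ and stop when $\int|\theta|^2dt$ reaches $R$. Girsanov's theorem and pathwise uniqueness give the claim on the set of paths not stopped by time $T$. Since $\theta$ is continuous along every path, these sets exhaust path space as $R\to\infty$.

The next three lemmas assume nondegeneracy. They hold both for Lipschitz models and in the setting of Section 3.2.

**Lemma A.1 (Support).** *The support of $P$ is $\mathcal W^V$.*

*Proof.* This is the classical support argument. Condition on $X_0=z$, and take a smooth path $\varphi$ with $\varphi_0=z$. By (F2), we may replace the drift by $\dot\varphi_t-\lambda(x_t-\varphi_t)$, for any $\lambda>0$.

Put $R=X-\varphi$, and let $\tau$ be the first time that $|R|=\varepsilon$. Before $\tau$, we have $\operatorname{tr}a\le c$ with $c$ independent of $\lambda$. By Itô's formula, the drift of $|R|^4$ is at most

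$$-4\lambda|R|^4+6c|R|^2\le\frac{9c^2}{4\lambda}.$$

So the probability of $\{\tau\le T\}$ is at most $9c^2T/(4\lambda\varepsilon^4)$, which is less than one for large $\lambda$. Every tube around $\varphi$ therefore has positive probability. Smooth approximation and integration over $z$ finish the proof. ∎

**Lemma A.2 (Reading off coefficients).** *Let $r<T$. The conditional law of the increments of $X^j$ after $r$, given $X_{[0,r]}$, determines $(\mu_r^j,a_r^j)(X)$ through a measurable formula that does not depend on the model.*

*Proof.* Condition on $X_{[0,r]}$, and stop when $X$ leaves the unit ball around $X_r$. The coefficients are bounded until then. A fourth-moment bound shows that stopping before $r+\varepsilon$ has probability $O(\varepsilon^2)$. For $\chi\in C_c^\infty$ with $\chi(0)=0$, Itô's formula and continuity now give

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-1}E[\chi(X^j_{r+\varepsilon}-X^j_r)\mid X_{[0,r]}]
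=\mu_r^j\cdot\nabla\chi(0)+\tfrac12\operatorname{tr}\big(a_r^j\nabla^2\chi(0)\big).$$

Choose $\chi$ to agree near zero with each monomial of degree one or two. ∎

Lemmas A.1 and A.2 also apply to ancestral subsystems and to frozen equations. Combined with continuity, they show that, for $r<T$,

$$\kappa_j(x)=\kappa_j(x')\quad\Longrightarrow\quad(\mu_r^j,a_r^j)(x,\cdot)=(\mu_r^j,a_r^j)(x',\cdot)\ \text{ on }\mathcal W^j. \tag{6}$$

**Lemma A.3.** *Suppose the diffusion edges form no cycle, $i\notin K$, and no directed path of diffusion edges leads from $i$ to $K$. Let $F$ be continuous on $\mathcal W^K\times\mathcal W^i$. If $F(X^K,X^i)$ is a function of $X^K$, then $F$ is constant in $x^i$.*

*Proof.* By (F2), we may work under $Q$. Its graph contains only diffusion edges and loops. Let $D$ be the nodes other than $i$ that cannot be reached from $i$ in this graph. Then $D$ is ancestral for this graph, contains $K$, and contains every parent of $i$ other than $i$.

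By (F1) and Lemma A.1, the conditional law of $X^i$ given $X^D$ has support $\mathcal W^i$. Hence $F(x^K,\cdot)$ is constant for almost every $x^K$. These $x^K$ are dense by Lemma A.1, so continuity gives the claim. ∎

### A.2 Proof of Theorem 3.3

**Ordering.** Let $A$ be ancestral. We show that $j\in A$ satisfies (3) exactly when it has no child in $A\setminus j$. Removing such a node leaves an ancestral set, so Step 1 then produces a topological order.

If $j$ has no such child, then $A\setminus j$ is ancestral. Both statements in (3) follow from (F1).

Suppose instead that $j\to k$ for some $k\in A\setminus j$. Under (a), weak union turns the first statement of (3) into

$$X^j_{[0,s]}\perp Y^k\mid X^k_{[0,s]},X^{A\setminus\{j,k\}},$$

contrary to (2). Under (b), there are two cases.

- *The child $k$ can be chosen so that $j\to k$ is a diffusion edge.* If the second statement of (3) holds, the law of $X^k$ given $X_0^A$ is a function of $X_0^{A\setminus j}$. By Lemma A.2, so is $(\mu_0^k,a_0^k)(X)$. The initial values are independent and the coefficients are continuous. Thus these coefficients are constant in $x_0^j$ on the support of $X_0^A$, contradicting visibility at $0$.
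- *No diffusion edge leads from $j$ into $A\setminus j$.* Since $A$ is ancestral, no path of diffusion edges does either. If the first statement of (3) holds, Lemma A.2 makes $(\mu_s^k,a_s^k)(X)$ a function of $X^{A\setminus j}$. Lemma A.3 then contradicts visibility at $s$.

**Parents.** Fix $j$, and assume inductively that the decisions before visiting $i$ were correct. Then $K'=K\setminus i$ consists of all predecessors of $i$ and the parents of $j$ lying strictly between $i$ and $j$. In particular, $K\supseteq\mathrm{pa}_j\setminus j$.

Apply (F1) to the predecessors of $j$. The law of $X^j$ given $X^K$ is $\kappa_j(X^K)$. If $i\not\to j$, this law does not involve $X^i$, so $i$ is deleted.

Now let $i\to j$, and suppose that $X^i\perp X^j\mid X^{K'}$. Under (a), decomposition and weak union contradict (2).

Under (b), take a conditionally independent copy $\widetilde X^i$ of $X^i$ given $X^{K'}$. The assumed independence gives

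$$\kappa_j(X^{K'},X^i)=\kappa_j(X^{K'},\widetilde X^i)\quad\text{a.s.}$$

Fix $r\in\{0,s\}$ and $x^j\in\mathcal W^j$. By (6), $(\mu_r^j,a_r^j)(X^{K'},X^i,x^j)$ is unchanged when $X^i$ is replaced by its copy. It is therefore a function of $X^{K'}$.

No path of diffusion edges leads from $i$ to $K'$. The topological order excludes the earlier nodes, and the absence of masking excludes the later ones. Lemma A.3 now contradicts visibility. Thus $K_j=\mathrm{pa}_j\setminus j$.

**Loops.** If $j$ has no loop, its frozen equation has deterministic coefficients. Its past and future increments are then independent, so no loop is drawn.

If $j$ has a loop, it is drawn under (a) by assumption. Under (b), suppose the past and future increments are independent under $\kappa_j(x)$ for almost every $x$. By Lemmas A.1 and A.2, $(\mu_s^j,a_s^j)(x,\cdot)$ is constant on $\mathcal W^j$ for those $x$. They form a dense set, so continuity contradicts visibility at $s$.

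**Query counts.** The three steps use at most $d(d-1)$, $d(d-1)/2$ and $d$ queries, respectively.

There are $2^{d(d+1)/2}$ graphs whose edges $i\to j$ all satisfy $i\le j$. Each is realized by a linear model with unit noise, which satisfies (b). A binary decision tree distinguishing them has depth at least $d(d+1)/2$. ∎

### A.3 Proof of Proposition 3.5

Pass to the ancestral subsystem, so that $A=V$. Write $\Phi$ for $\Phi_{V,j}$ or, in part (i), any subvector of it. Under $Q$, the process $Y$ is a Brownian motion with covariance $\operatorname{diag}(a^k)$, independent of the past.

The main step is to show that $\Phi$ cannot absorb an integral against $dY^j$.

**Lemma A.4.** *Under $Q$, let*

$$F(Y)=\sum_{k\in V}\int_0^h\psi_u^k(Y)\cdot dY_u^k+\int_0^h\psi_u^0(Y)\,du$$

*have tame integrands. If $F$ is a function of $(Y^{V\setminus j},\Phi)$, then $\psi_h^j(Y)=0$ almost surely.*

*Proof.* Fix $v\in\mathbb R^{n_j}$, and put $\varepsilon_n=2^{-n}h$. Let $e_n$ be the path that vanishes outside coordinate $j$ and satisfies

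$$e_n^j(u)=\varepsilon_n^{-1}(u-h+\varepsilon_n)_+\,v.$$

By the Cameron–Martin theorem, shifts by finite linear combinations of the $e_n$ preserve null sets. Their densities are bounded in $L^2$, locally uniformly in the coefficients.

*Step 1: derivatives along $e_n$.* For $0<\tau\le1$, put $\delta G=(G(Y+\tau e_n)-G(Y))/\tau$. Nonanticipativity gives

$$\delta F=\frac1{\varepsilon_n}\int_{h-\varepsilon_n}^h\psi_u^j(Y+\tau e_n)\cdot v\,du
+\sum_k\int_{h-\varepsilon_n}^h\delta\psi_u^k\cdot dY_u^k+\int_{h-\varepsilon_n}^h\delta\psi_u^0\,du .$$

Tameness bounds every $|\delta\psi_u^k|$ by $Ce^{C\|Y\|}$, uniformly in $n$ and $\tau$. This bound has all moments. By the Itô isometry, the terms after the first are $O(\sqrt{\varepsilon_n})$ in $L^2$.

Removing the shift from the first term costs $O(\tau)$ in $L^2$. The unshifted average converges in $L^2$ to $\psi_h^j(Y)\cdot v$, by continuity and dominated convergence.

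For each $n$, let $\partial_nF$ be a weak $L^2$ limit of $\delta F$ along a sequence $\tau\downarrow0$. The entries of $\Phi$ have the same form as $F$, with $\psi^j=0$. Their integrands are tame by Cauchy's estimate, so we can define $\partial_n\Phi$ in the same way. Weak lower semicontinuity of the norm gives

$$\partial_nF\to\psi_h^j(Y)\cdot v,\qquad\partial_n\Phi\to0\qquad\text{in }L^2. \tag{7}$$

Along a subsequence, both limits hold almost surely.

*Step 2: finite-dimensional slices.* Fix $r\in\mathbb N$, and write $Y_\lambda=Y+\sum_{n\le r}\lambda_ne_n$ for $\lambda\in\mathbb R^r$. For bounded $H$ and $\eta\in C_c^\infty(\mathbb R^r)$, the functional

$$G\mapsto E\Big[H(Y)\int\eta(\lambda)G(Y_\lambda)\,d\lambda\Big]$$

is continuous on $L^2$. Apply it to $\delta F$, transfer the difference quotient to $\eta$, and pass to the limit. Use a countable dense family of test functions. It follows that, almost surely, $\lambda\mapsto F(Y_\lambda)$ lies in $W^{1,1}_{\mathrm{loc}}$, with weak derivatives $(\partial_nF)(Y_\lambda)$. The same holds for $\Phi$.

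Moreover, almost surely, $\lambda\mapsto\Phi(Y_\lambda)$ agrees almost everywhere with an entire function. Indeed, the integrators in $\Phi$ do not depend on $\lambda$. For every $R$, Cauchy's estimate bounds the $\beta$-th Taylor coefficient of each integrand by $C_RR^{-|\beta|}e^{C\|Y\|}$. These coefficients are adapted. Termwise integration gives a series $\sum_\beta I_\beta\lambda^\beta$ with

$$\|I_\beta\|_{L^2}\le C_R'R^{-|\beta|}\qquad\text{for every }R.$$

The series is almost surely entire, and it equals $\Phi(Y_\lambda)$ almost surely for each $\lambda$. Fubini's theorem proves the assertion.

*Step 3: linear dependence of derivatives.* On a slice, $Y^{V\setminus j}$ is fixed. So on almost every slice, $F$ equals a Borel function of $\Phi$ almost everywhere.

By analyticity, the Jacobian of $\Phi$ attains its maximal rank on an open set of full Lebesgue measure. Near each point of this set, the constant rank theorem gives coordinates $(z',z'')$ in which $\Phi$ depends only on $z'$. The $z''$ directions span the kernel of the Jacobian.

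In these coordinates $F$ also depends only on $z'$, so its weak $z''$ derivatives vanish. Hence its gradient lies in the row space of the Jacobian almost everywhere.

Since the shifts preserve null sets, the affine spaces

$$\Lambda_r=\{c:\ \partial_nF=c\cdot\partial_n\Phi\ \text{ for all }n\le r\}$$

are almost surely nonempty for every $r$. They decrease inside a fixed finite-dimensional space, so they eventually stabilize. Almost surely, therefore, one vector $c$ satisfies $\partial_nF=c\cdot\partial_n\Phi$ for all $n$.

Taking the subsequential limit in (7) gives $\psi_h^j(Y)\cdot v=0$. Let $v$ range over a basis. ∎

*Proof of Proposition 3.5.* Put

$$\alpha=X^i_{[0,s]},\qquad\zeta=X^{V\setminus i}_{[0,s]},\qquad\Gamma=(\zeta,Y^{V\setminus j},\Phi).$$

Under $Q$, the variables $\alpha,\zeta,Y$ are independent. Let $\nu$ be the law of $\alpha$ under $Q$, and write $\langle v,w\rangle_k=v^\top(a^k)^{-1}w$.

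By (F2), with $p=(\alpha,\zeta)$, we have $dP/dQ=Z_s(p)\exp\sum_kL^k(p,Y)$. Here $Z_s>0$, and we take jointly measurable versions of

$$L^k(p,Y)=\int_0^h\langle\mu^k_{s+u}(p*Y),dY_u^k\rangle_k-\frac12\int_0^h|\mu^k_{s+u}(p*Y)|_k^2\,du .$$

Under $P$, the conditional law of $\alpha$ given $(\zeta,Y)$ has $\nu$-density

$$q(\alpha\mid\zeta,Y)\ \propto\ Z_s(\alpha,\zeta)\exp\sum_kL^k((\alpha,\zeta),Y). \tag{8}$$

The pairs $(\Gamma,Y^j)$ and $(\zeta,Y)$ generate the same $\sigma$-algebra. Thus (5) holds exactly when $q$ is a function of $(\alpha,\Gamma)$.

*(i)* Suppose (5) holds. Take the logarithm of the ratio of (8) at $p=(\alpha,\zeta)$ and $p'=(\alpha',\zeta)$. By Fubini's theorem, for almost every $(\alpha,\alpha',\zeta)$ under the product law,

$$F(Y)=\sum_k\big(L^k(p,Y)-L^k(p',Y)\big)$$

is a function of $(Y^{V\setminus j},\Phi)$. Its integrands are tame, since products of tame functionals are tame. Lemma A.4 gives

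$$\mu_T^j(p*Y)=\mu_T^j(p'*Y)\quad\text{a.s.}$$

By full support and continuity, this equality holds for all $p,p',y$ as in Definition 3.1. Since $a^j$ is constant, the edge is not visible at $T$.

*(ii)* We examine the terms of (8).

If $i\not\to k$, then $L^k$ does not involve $\alpha$ and cancels in the normalization. This covers $k=j$.

If $k\ne j$ and $j\not\to k$, then $L^k$ is a function of $(\alpha,\zeta,Y^{V\setminus j})$.

Every remaining $k$ is a common child different from $j$. By (4),

$$L^k=\sum_\ell\Big\langle c_\ell^k(p),\int_0^h\phi_u^\ell\,dY_u^k\Big\rangle_k
-\frac12\sum_{\ell,\ell'}\langle c_\ell^k(p),c_{\ell'}^k(p)\rangle_k\int_0^h\phi_u^\ell\phi_u^{\ell'}\,du ,$$

which is a function of $(\alpha,\Gamma)$. After the cancellation, the normalizing integral is a function of $\Gamma$. Hence (5) holds. ∎

### A.4 Proofs of Theorem 3.6 and Corollary 3.7

*Proof of Theorem 3.6.* If $i\notin\mathrm{an}_j$, then (F1) applied to $\mathrm{an}_j$ shows that no provisional edge $i\to j$ is drawn.

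If $i\to j$ and $i\ne j$, the provisional edge is drawn. Otherwise, Lemmas A.2 and A.3 would make $\mu_s^j$ constant in $x^i$ on $\mathcal W^V$, contrary to visibility at $s$.

Apart from loops, the provisional graph therefore lies between $\mathcal G$ and its transitive closure. Hence $A_j=\mathrm{an}_j$.

Proposition 3.5(i) now gives $\mathcal G\subseteq\widehat{\mathcal G}$. By Proposition 3.5(ii), a false edge $i\to j$ requires a common child $k\in\mathrm{an}_j$ whose drift is not spanned. Since $i\not\to j$, we have $k\ne j$. As $k$ is both a child and an ancestor of $j$, it lies on a cycle through $j$. This proves (b), and (a) follows.

The number of queries is at most $d(d-1)+d^2$. ∎

*Proof of Corollary 3.7.* Use the dictionary consisting of $1$ and the scalar coordinates of $y_u$. Then $\int_0^hY_u^j\,du$ is a subvector of $\Phi_{V,j}$. If $M_{ji}\ne0$, Proposition 3.5(i) gives dependence.

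Suppose $M_{ji}=0$. Then $L^j$ does not involve $\alpha$. We have $\mu_{s+u}(p*y)=\mu_s(p)+My_u$. So, up to terms depending only on $p$ or only on $Y$,

$$L^k=\Big\langle\mu_s^k(p),\ Y_h^k-\sum_lM_{kl}\int_0^hY_u^l\,du\Big\rangle_k .$$

For $k\ne j$, this involves $Y^j$ only through its time integral. Terms depending only on $Y$ cancel in (8), which proves the independence.

Finally, linear models realize all $2^{d^2}$ directed graphs, so $d^2$ binary answers are necessary. ∎

### A.5 Proof of Theorem 3.8

**The model families.** For (a), take standard normal initial values, $\sigma^1=\sigma^3=1$, and $\sigma_t^2(x)=2+\tanh x_t^1$. Only coordinate 3 has a drift. For (b), take $X_0=0$ and unit diffusions, and allow drifts in all three coordinates.

In each case, let $\mathbb D_1$ be the space of permitted drifts that are bounded, jointly continuous, nonanticipative and Lipschitz. It is a Banach space under the supremum norm plus the Lipschitz constant. Let $\mathbb D_0$ be its closed subspace on which $b^3$ is constant in $x^1$.

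A drift $b$ gives the law $Z_bQ$, where

$$Z_b=\exp\Big(\int_0^Tb\cdot dX-\tfrac12\int_0^T|b|^2dt\Big).$$

Fix a CI statement, and write $\langle\cdot\rangle=E_Q[\,\cdot\mid\mathcal C]$. By Bayes' formula, the statement holds under $ZQ$ exactly when

$$\langle fgZ\rangle\langle Z\rangle=\langle fZ\rangle\langle gZ\rangle \tag{9}$$

for all bounded $f$ and $g$ measurable with respect to $\mathcal A\vee\mathcal C$ and $\mathcal B\vee\mathcal C$, respectively. Subtracting $\mathcal C$-measurable functions does not affect (9), so we may assume $\langle f\rangle=\langle g\rangle=0$.

**Approximation.** Identity (9) is preserved by $L^2(Q)$ limits in $Z$. If uniformly bounded drifts converge in $L^2(Q\otimes dt)$, their densities converge in probability and are bounded in $L^4$. They therefore converge in $L^2$.

Every bounded progressive process for the completed filtration of $X^K$ is such a limit of bounded, continuous, nonanticipative Lipschitz functionals of $x^K$. To see this, approximate by simple predictable processes, approximate their coefficients by Lipschitz cylinder functions, and smooth the time cutoffs.

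**Reduction by Baire's theorem.** For $m=0,1$, let $S_m\subseteq\mathbb D_m$ be the closed set of drifts satisfying the statement.

Suppose $b$ is an interior point of $S_m$, and let $b'\in\mathbb D_m$. The map $\lambda\mapsto Z_{b+\lambda b'}$ extends to an entire $L^2(Q)$-valued function, because stochastic integrals of bounded processes have all exponential moments. Identity (9) holds for small real $\lambda$, hence for all $\lambda$. So $S_m$ is either all of $\mathbb D_m$ or nowhere dense.

We will prove that

$$S_0=\mathbb D_0\quad\Longrightarrow\quad S_1=\mathbb D_1. \tag{10}$$

The converse is immediate. Granting (10), use Baire's theorem to choose $b_m\in\mathbb D_m$ outside all nowhere dense sets $S_m$ arising from the countable family.

We can also avoid the finitely many closed subspaces on which a permitted drift edge is invisible at $s$ or at $T$. These subspaces are proper, as the drift $\tanh x_t^i$ shows. The two resulting models agree on every statement and have the required graphs and visibility.

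**Proof of (10) in case (a).** The quadratic variation of $X^2$ recovers $X^1$ nonanticipatively. So each drift in $\mathbb D_1$ agrees, $Q\otimes dt$-almost everywhere, with a progressive process for the filtration of $(X^2,X^3)$. It is therefore a bounded $L^2$ limit of drifts in $\mathbb D_0$, and (10) follows.

**Proof of (10) in case (b).** Now $Q$ is Wiener measure, with completed filtration $(\mathcal F_t)$. Let $\mathcal U$ and $\mathcal N$ be the linear spaces of martingales of the respective forms

$$U=c+\int\beta^1dX^1+\int\beta^2dX^2,\qquad N=c'+\int\gamma\,dX^3 .$$

All integrands are bounded and predictable, and $\gamma$ is adapted to $(X^2,X^3)$. Let $\mathcal U_v$ consist of those $U\in\mathcal U$ that vanish on $[0,v]$. Inside expectations and in (9), a martingale without a time index stands for its terminal value.

*Step 1: the closed linear span of $\{U_TN_T:U\in\mathcal U_v,\ N\in\mathcal N\}$ contains $L^2(\mathcal F_v)^\perp$.*

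Let $H\in L^2$ be orthogonal to these products, and write $H=EH+\sum_k\int\eta^kdX^k$. Taking $N=1$ shows that $\eta^1=\eta^2=0$ after $v$. Integration by parts then gives

$$E\int_0^T\eta_t^3\gamma_tU_t\,dt=0.$$

Take $v\le w<w'$ and a bounded $\mathcal F_w$-measurable $\xi$. Put

$$\Delta_t=X_t^2-X_{t\wedge w}^2,\qquad U_t=\xi\Delta_t,\qquad\gamma_t=\mathbf 1_{(w,w']}(t)\frac{\Delta_t}{\Delta_t^2+\varepsilon}.$$

Letting $\varepsilon\downarrow0$ yields $E[\xi\int_w^{w'}\eta_t^3dt]=0$. Simple predictable processes are dense, so $\eta^3=0$ after $v$. Thus $H$ is $\mathcal F_v$-measurable, as required.

*Step 2: if $S_0=\mathbb D_0$, then (9) holds for every $Z=UN$.*

First let $U,N$ be bounded, and let $t_1,t_2$ be large constants. Up to a constant factor, $(t_1+U)(t_2+N)$ equals $Z_b$ for

$$b=\Big(\frac{\beta^1}{t_1+U},\ \frac{\beta^2}{t_1+U},\ \frac{\gamma}{t_2+N}\Big).$$

This drift is bounded, and its third component is adapted to $(X^2,X^3)$. It satisfies (9) by approximation from $\mathbb D_0$.

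The identity is polynomial in $(t_1,t_2)$, so it also holds at $(0,0)$. Stopping $U$ and $N$ at their own exit times and passing to the limit in $L^4$ removes boundedness.

*Step 3: factorization.* Fix centered $f,g$. We claim that there are events $\Omega_f,\Omega_g\in\mathcal C$, whose union has probability one, such that for $e\in\{f,g\}$,

$$\langle eUN\rangle=\langle U\rangle\langle eN\rangle\quad\text{a.s. on }\Omega_e,\qquad\text{for each }U\in\mathcal U,\ N\in\mathcal N. \tag{11}$$

Choose $L^4$-dense sequences $(U^{(k)})$ and $(N^{(l)})$, with $U^{(0)}=N^{(0)}=1$. For $r\in\mathbb N$ and $e\in\{1,f,g,fg\}$, define the bilinear polynomial

$$m_e(x,y)=\sum_{k,l\le r}x_ky_l\langle eU^{(k)}N^{(l)}\rangle .$$

Applying Step 2 at rational $(x,y)$ shows that, almost surely, $m_1m_{fg}=m_fm_g$ as polynomials. Let $\iota=(1,0,\dots,0)$. Then $m_1(\iota,\iota)=1$ and $m_f(\iota,\iota)=m_g(\iota,\iota)=0$. Unique factorization leaves two cases.

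- If $m_1$ is irreducible, it divides $m_e$ for some $e\in\{f,g\}$. Comparing degrees and evaluating at $(\iota,\iota)$ gives $m_e=0$.
- Otherwise, $m_1(x,y)=m_1(x,\iota)m_1(\iota,y)$, since factors of a bihomogeneous polynomial are bihomogeneous. The linear factor $m_1(x,\iota)$ divides $m_e$ for some $e\in\{f,g\}$.

In both cases, $m_e(x,y)=m_1(x,\iota)m_e(\iota,y)$. One choice of $e$ works for infinitely many $r$, and hence for all $r$. Let $\Omega_e$ be the event that $e$ works for all $r$. Density gives (11).

*Step 4: $e=0$ almost surely on $\Omega_e$.* Work on $\Omega_e$. Taking $N=1$ in (11) gives $\langle eU\rangle=0$ for all $U\in\mathcal U$.

Fix $N\in\mathcal N$ and $U\in\mathcal U_v$. For bounded $\mathcal F_v$-measurable $\xi$, we have $\xi U\in\mathcal U_v$. Truncating $N_v$ therefore gives $\langle eUN_v\rangle=0$. Applying (11) to $N$ stopped at $v$ yields

$$\langle U\rangle\langle eN_v\rangle=0.$$

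Where $\langle eN_v\rangle\ne0$, it follows that $\langle U\rangle=0$ for each $U\in\mathcal U_v$. On this event, (11) gives $\langle eUN'\rangle=0$ for each such $U$ and each $N'\in\mathcal N$. Step 1, applied to $N_w-N_v$, now gives

$$\langle eN_v\rangle\ne0\quad\Longrightarrow\quad\langle eN_w\rangle=\langle eN_v\rangle\qquad(w>v). \tag{12}$$

Use a regular conditional probability given $\mathcal C$. Since $E\sup_t|N_t|<\infty$, dominated convergence makes $t\mapsto\langle eN_t\rangle$ almost surely continuous. This function starts at zero, and (12) holds simultaneously for all rational $v<w$.

If the function were not identically zero, continuity would give rational $v<w$ with $0<|\langle eN_v\rangle|<|\langle eN_w\rangle|$. This contradicts (12), so $\langle eN\rangle=0$.

By (11), $\langle eUN\rangle=0$ for all $U,N$. Step 1 with $v=0$, together with the constants, extends this to $\langle eH\rangle=0$ for every $H\in L^2$. Taking $H=e$ proves that $e=0$ on $\Omega_e$.

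Thus $f$ vanishes on one $\mathcal C$-event and $g$ vanishes on its complement. Both sides of (9) are then zero for every density $Z$. This proves (10) and the theorem. ∎
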